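# Sharp limits for optimality conditions on convex intersections of nonconvex sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far local convexity can be relaxed in the necessary optimality condition of Allevi, Martínez-Legaz and Riccardi. The problem is to minimize a tangentially convex function over a finite intersection of closed subsets of $\mathbb R^n$, the intersection being convex with nonempty interior. Written with limiting normal cones, the condition holds whenever all the sets but one, or all but two if $n=2$, are epi-Lipschitzian at the minimizer. These numbers are best possible, even with Clarke normal cones. Every compact convex set with nonempty interior is an intersection of two compact sets if $n\ge3$, and of three if $n=2$, for which multipliers exist at no minimizer where the objective has a nonzero gradient. At any prescribed boundary point, the same failure occurs with sets whose Clarke tangent cones there have codimension one.

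## 1 Introduction

Convexity of a feasible set can produce Lagrange multipliers even when the constraints describing it are not convex. Lasserre [8] showed this for differentiable inequality constraints satisfying the Slater condition and a nondegeneracy condition. Dutta and Lalitha [6] treated Clarke regular constraints, and Martínez-Legaz [10] tangentially convex ones. An application to best approximation appears in [13]. All these results impose some regularity on every active constraint.

The same is true of the version for set constraints due to Allevi, Martínez-Legaz and Riccardi [1]. Given closed sets $C_i\subseteq\mathbb R^n$ ($i\in I:=\{1,\dots,m\}$), they study the problem

$$(\mathcal P)\qquad \text{minimize } f(x)\quad\text{subject to}\quad x\in S:=\bigcap_{i\in I}C_i ,$$

where $S$ is convex and solid, that is, has nonempty interior. They assume that each $C_i$ is locally convex at the points of $S\cap \operatorname{bd}C_i$. They prove [1, Theorem 23] that a minimizer $\bar x\in\operatorname{bd}S$ at which $f$ is tangentially convex satisfies

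$$0\in\partial_Tf(\bar x)+\sum_{i\in I}N^l_{C_i}(\bar x),\tag{1}$$

where $N^l$ is the local normal cone of Linh and Penot [9]. They also prove that (1) is sufficient when $f$ is pseudoconvex.

We ask how much regularity of the individual sets is needed for multipliers to exist. The local normal cone is trivial already at an inflection point of a smooth planar boundary, so we replace it by the larger limiting or Clarke normal cone. The general intersection rules for these cones restrict the relative position of the sets, through transversality [16, Theorem 6.42], subtransversality (see [2, 7]) or asymptotic regularity [12, Theorem 5.7]. Here, as in [1], the only joint assumption is that the intersection is convex and solid.

We measure the irregularity of a set at a point by its *defect*, the codimension of its Clarke tangent cone. The sets considered in [1] have defect zero. Our main result, Theorem 17, finds all the bounds on the individual defects that guarantee multipliers. One set may be arbitrary, and in the plane two may be, provided that the others have defect zero. In dimension $n\ge2$, any other choice of bounds admits a counterexample, whatever the feasible set and the boundary point. In particular, two sets of defect one are already too many when $n\ge3$. Without bounds on the defects, multipliers can be missing on the entire boundary of any compact solid convex set (Theorem 15). All our results concern the necessity of optimality conditions.

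The counterexamples are built from sets that branch indefinitely as they approach $S$ while avoiding each other. The closest earlier example we know is due to Bressan [4]. He found two closed subsets of $\mathbb R^4$ meeting only at the origin, although a Boltyanskii cone to one is strongly transversal to the Clarke tangent cone to the other. Our intersections are solid, and the two constructions are different. The picture behind Lemma 14, a system of coalescing paths interlaced with a dual system running backwards, is familiar in probability [17].

We follow the convex analytic notation of [14]. In particular, $N_S(x)$ is the normal cone to a convex set $S$, and $\operatorname{ri}$ denotes the relative interior. We write $B(x,\epsilon)$ for a closed ball, $d_C$ for the distance to $C$, $e_1,\dots,e_n$ for the standard basis, and $a^+:=\max\{a,0\}$.

## 2 Preliminaries

We first reduce optimality conditions to inclusions between cones.

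**Definition 1** (see [1, 10]) *A function $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$, finite at $x$, is tangentially convex at $x$ if its one-sided directional derivative $f'(x,\cdot)$ exists and is finite and convex. One then sets $\partial_Tf(x):=\partial f'(x,\cdot)(0)$.*

**Lemma 2** *Let $S$ be convex, $\bar x\in S$ and $N\subseteq\mathbb R^n$. Then $N_S(\bar x)\subseteq N$ if and only if $0\in\partial_Tf(\bar x)+N$ for every $f$ that is tangentially convex at $\bar x$ and attains there its minimum over $S$.*

**Proof.** For such an $f$, the finite convex function $f'(\bar x,\cdot)$ attains its minimum over $S-\bar x$ at $0$. Hence $0\in\partial_Tf(\bar x)+N_S(\bar x)$. For the converse, take $f=-\langle p,\cdot\rangle$ with $p\in N_S(\bar x)$. ∎

**Definition 3** *Let $C\subseteq\mathbb R^n$ be closed and $x\in C$.*

*i) A proximal normal to $C$ at $x$ is a vector $\lambda(y-x)$, where $\lambda\ge0$ and $x$ is a nearest point of $C$ to $y$. The limiting normal cone $N^M_C(x)$ consists of the limits of proximal normals at points of $C$ tending to $x$.*

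*ii) The Clarke tangent cone $T^c_C(x)$ consists of the vectors $v$ such that $d_C(y+sv)=o(s)$ as $y\to x$ in $C$ and $s\to0^+$. Its polar is the Clarke normal cone $N^c_C(x)$.*

The local normal cone $N^l_C(x)$ consists of the vectors $p$ with $\langle p,y-x\rangle\le0$ for all $y\in C$ near $x$. One has
$$N^l_C(x)\subseteq N^M_C(x)\subseteq N^c_C(x).$$
Equality holds if $C$ is locally convex at $x$, that is, if $C\cap B(x,\epsilon)$ is convex for some $\epsilon>0$. At interior points all three cones are $\{0\}$. We will use the following known facts.

**Theorem 4** ([16, Chapters 6 and 8]; [15] for iii)) *Let $C\subseteq\mathbb R^n$ be closed and $x\in C$.*

*i) The mapping $N^M_C$ has a closed graph, and $T^c_C(x)$ is the polar of $N^M_C(x)$.*

*ii) If $x$ minimizes a finite convex function $\phi$ over $C$, then $0\in\partial\phi(x)+N^M_C(x)$.*

*iii) If $v\in\operatorname{int}T^c_C(x)$, there is $\epsilon>0$ such that $y+sv\in C$ for all $y\in C\cap B(x,\epsilon)$ and $s\in[0,\epsilon]$. If moreover $x\in\operatorname{bd}C$, then in suitable coordinates $C$ coincides near $x$ with the epigraph of a Lipschitz function.*

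Let $S$ be closed, convex and solid, and let $y\in\operatorname{bd}S$. Choose orthonormal coordinates in which $y-\lambda e_n\in\operatorname{int}S$ for some $\lambda>0$. Then $S$ coincides near $y$ with a set

$$\{x: x_n\le g(x')\},\qquad x':=(x_1,\dots,x_{n-1}),\tag{2}$$

where $g$ is concave and Lipschitz on $\mathbb R^{n-1}$. Every nonzero $p\in N_S(y)$ has $p_n>0$.

**Lemma 5** *Let $S$ be closed, convex and solid, let $C\supseteq S$ be closed, and let $y\in S\cap\operatorname{bd}C$. If $y\notin\operatorname{cl}((\operatorname{bd}C)\setminus S)$, then $C$ and $S$ coincide near $y$.*

**Proof.** Clearly $y\in\operatorname{bd}S$. Using (2), set $V:=\{x:\|x'-y'\|<\epsilon,\ |x_n-g(x')|<\epsilon\}$. For small $\epsilon$, the set $V\setminus S$ is connected and misses $\operatorname{bd}C$. It is not contained in $C$, because $y\notin\operatorname{int}C$. Therefore it is disjoint from $C$. ∎

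## 3 The defect of a closed set

**Definition 6** *For a closed set $C\subseteq\mathbb R^n$ and $x\in C$, let*
$$L_C(x):=T^c_C(x)^\perp=N^c_C(x)\cap(-N^c_C(x)).$$
*The defect of $C$ at $x$ is $\dim L_C(x)$.*

The defect is zero exactly when $T^c_C(x)$ is solid, that is, when $C$ is *epi-Lipschitzian* at $x$. In problem $(\mathcal P)$, a set $C_i$ that is locally convex at $\bar x$ has defect zero there, since $S-\bar x\subseteq T^c_{C_i}(\bar x)$. The next theorem therefore contains the necessity of (1). Its proof uses a quadratic penalty, in the manner of McShane [11], with an additional variable that translates the sets.

**Theorem 7** *Let the sets $C_i$ ($i\in I$) be closed, let their intersection $S$ be convex and solid, and let $\bar x\in S$. If the sum of the subspaces $L_{C_i}(\bar x)$ is direct, then*

$$N_S(\bar x)\subseteq\sum_{i\in I}N^M_{C_i}(\bar x).\tag{3}$$

**Proof.** Assume that $\bar x=0$. Fix $p\in N_S(0)$ and a ball $B(w,\rho)\subseteq S$. Choose $v_i\in\operatorname{ri}T^c_{C_i}(0)$ with $\|v_i\|\le\rho$, and set $K:=\|w\|^2+\|p\|\|w\|+1$. For $\epsilon\in(0,1]$ and an integer $k\ge1$, let $(z,c_1,\dots,c_m,t)$ minimize the coercive function

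$$\|z\|^2-\langle p,z\rangle-Kt+k\sum_{i\in I}\|z-tv_i-c_i\|^2$$

over $z\in\mathbb R^n$, $c_i\in C_i$ and $t\in[0,\epsilon]$. Comparison with $z=\epsilon w$, $c_i=\epsilon(w-v_i)\in S$, $t=\epsilon$ shows that the minimizer satisfies

$$\|z\|^2-\langle p,z\rangle+k\sum_{i\in I}\|z-tv_i-c_i\|^2\le Kt-\epsilon.\tag{4}$$

Thus $z$ is bounded and $\|z-tv_i-c_i\|^2=O(1/k)$, uniformly in $\epsilon$.

Suppose that, for some fixed $\epsilon$, we had $t=0$ for infinitely many $k$. A cluster point of the corresponding points $z$ would lie in $S$ and satisfy $\|z\|^2-\langle p,z\rangle\le-\epsilon$, contrary to $p\in N_S(0)$. So for each $\epsilon$ we can choose $k\ge1/\epsilon$ with $t>0$.

Now let $\epsilon\to0$. By (4), every cluster point of $z$ lies in $S$ and satisfies $\|z\|^2\le\langle p,z\rangle\le0$. Hence $z\to0$ and $c_i\to0$.

The vector $q_i:=2k(z-tv_i-c_i)$ is a proximal normal to $C_i$ at $c_i$. Minimality with respect to $z$, and with respect to $t>0$, gives

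$$\sum_{i\in I}q_i=p-2z,\qquad\sum_{i\in I}\langle q_i,v_i\rangle\ge-K.\tag{5}$$

Suppose that $\sum_i\|q_i\|\to\infty$ along a sequence $\epsilon\to0$. Dividing (5) by this quantity and passing to a subsequence, we obtain vectors $\bar q_i\in N^M_{C_i}(0)$, not all zero, with $\sum_i\bar q_i=0$ and $\sum_i\langle\bar q_i,v_i\rangle\ge0$. Each $\langle\bar q_i,\cdot\rangle$ is nonpositive on $T^c_{C_i}(0)$, so it vanishes at the relative interior point $v_i$, and hence on the whole cone. Thus $\bar q_i\in L_{C_i}(0)$, which contradicts the hypothesis.

The vectors $q_i$ are therefore bounded as $\epsilon\to0$, and the first relation in (5) yields (3) in the limit. ∎

**Remark 8** *Theorem 7 does not follow from the intersection rule for subtransversal sets, which requires a local estimate $d_S\le\kappa\sum_id_{C_i}$. In the plane, let*
$$S:=\{x_2\le0\},\qquad C_1:=S\cup\{x_1\le0\},\qquad C_2:=S\cup\{x_1\ge x_2^2\}.$$
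*Then $C_1\cap C_2=S$ and both sets have defect zero at the origin. At $(0,s)$ with $s>0$, however, $d_S=s$, $d_{C_1}=0$ and $d_{C_2}\le s^2$. The inclusion (3) is strict here, because $e_1\in N^M_{C_1}(0)$.*

## 4 The planar case

In the plane a second set may be arbitrary, because disjoint curves cannot change their order. We obtain the curves by a standard discretization for curves of descent (compare [5]).

**Lemma 9** *Let $C\subseteq\mathbb R^2$ be closed, $0\in C$ and $e_2\notin N^M_C(0)$. There are $L\ge1$ and $\delta>0$ with the following property. For every $(\xi,\tau)\in C\cap B(0,\delta)$, there is an $L$-Lipschitz function $\gamma:[\tau,\delta]\to\mathbb R$ such that $\gamma(\tau)=\xi$ and $(\gamma(t),t)\in C$ for all $t$.*

**Proof.** By Theorem 4 i), there is $c\in(0,1)$ such that $N^M_C(y)\cap B(e_2,c)=\emptyset$ for all $y\in C\cap B(0,c)$. Set $L:=1/c$ and $\delta:=c^2/4$.

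Let $z\in C$ and $s>0$ satisfy $B(z,Ls)\subseteq B(0,c)$, and let $\tilde z$ minimize $y\mapsto(z_2+s-y_2)^++c\|y-z\|$ over $C$. Comparison with $y=z$ gives $\|\tilde z-z\|\le Ls$. If $\tilde z_2<z_2+s$, Theorem 4 ii) would contradict the choice of $c$. Therefore
$$\|\tilde z-z\|\le Ls\le L(\tilde z_2-z_2).$$

Fix $s\in(0,\delta]$. Starting from $(\xi,\tau)$, repeat this step until the second coordinate reaches $\delta$. Before then all the points have norm at most $\delta+2L\delta$, so the step remains available, as $4L\delta=c$. The resulting polygonal line is the graph of an $L$-Lipschitz function of the second coordinate, and it lies within distance $Ls$ of $C$. Letting $s\to0$ and applying the Arzelà–Ascoli theorem gives $\gamma$. ∎

**Lemma 10** *Let $S\subseteq\mathbb R^2$ be closed, convex and solid, and let $y\in\operatorname{bd}S$ satisfy $N_S(y)=\mathbb R_+p$. Let $C_1,C_2\supseteq S$ be closed sets whose intersection coincides with $S$ near $y$. Then $p\in N^M_{C_1}(y)\cup N^M_{C_2}(y)$.*

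**Proof.** We may assume that $y=0$ and $p=e_2$. The function $g$ in (2) is then nonpositive and differentiable at $0$, with $g(0)=g'(0)=0$.

Suppose that the conclusion fails, and take $L$ and $\delta$ as in Lemma 9 for both sets. Let $Q:=[-3L\delta,3L\delta]\times[-\delta,\delta]$. After decreasing $\delta$, we may assume that $g$ is $\frac1{2L}$-Lipschitz on $[-3L\delta,3L\delta]$ and that
$$C_1\cap C_2\cap Q=S\cap Q=\{(\xi,t)\in Q:t\le g(\xi)\}.$$

For $|\xi|\le\delta/2$, let $\gamma^i_\xi$ be a function given by Lemma 9 for $C_i$ and the point $(\xi,g(\xi))$. Extend it by the constant $\xi$ to $[-\delta,g(\xi)]$. The curve $t\mapsto(\gamma^i_\xi(t),t)$ lies in $C_i\cap Q$. For $t>g(\xi)$ it lies outside $S$, because
$$g(\gamma^i_\xi(t))\le g(\xi)+\tfrac12(t-g(\xi))<t.$$
Consequently $\gamma^1_\xi(t)=\gamma^2_\zeta(t)$ is possible only on the constant parts of both functions, and hence only if $\xi=\zeta$.

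Take a strictly increasing sequence $(\xi_j)$ in $[0,\delta/2]$. By the intermediate value theorem,
$$\gamma^1_{\xi_1}(\delta)<\gamma^2_{\xi_2}(\delta)<\gamma^1_{\xi_3}(\delta)<\gamma^2_{\xi_4}(\delta)<\cdots.$$
This bounded sequence has a limit $\xi^*$. Since both sets are closed, $(\xi^*,\delta)\in C_1\cap C_2\cap Q$, which contradicts $g\le0$. ∎

**Theorem 11** *Let the sets $C_i\subseteq\mathbb R^2$ ($i\in I$) be closed, let their intersection $S$ be convex and solid, and let $\bar x\in\operatorname{bd}S$. If at most two of the sets have positive defect at $\bar x$, then (3) holds.*

**Proof.** We may assume that $\bar x=0$, that $m\ge2$, and that $C_i$ has defect zero for $i\ge3$. Write $N_i:=N^M_{C_i}(0)$. The cone $N_S(0)$ is pointed. It is generated by the two one-sided limits $p^+$ and $p^-$ at $0$ of the unit normals along $\operatorname{bd}S$.

We claim that every open arc $J\subseteq\operatorname{bd}S$ close enough to $0$ contains a point $y$ at which a unit normal to $S$ belongs to some $N^M_{C_i}(y)$. Suppose first that, for some $i\ge3$, the set $\operatorname{bd}C_i$ contains an open subarc of $J$. Near $0$ this boundary is a Lipschitz graph, so the subarc is relatively open in it. By Lemma 5, $C_i$ coincides with $S$ near any point of the subarc, and the claim follows. Otherwise each $\operatorname{bd}C_i$ with $i\ge3$ is nowhere dense in $J$, so some open subarc lies in the interior of all these sets. At all but countably many of its points $N_S$ is a ray, and Lemma 10 proves the claim.

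By the claim and Theorem 4 i), each of $p^+$ and $p^-$ belongs to one of the cones $N_i$. This gives (3) if $p^+=p^-$ or if the two indices differ. Assume therefore that $p^+$ and $p^-$ are linearly independent and lie in the same $N_i$. If $0\in\operatorname{int}C_j$ for all $j\ne i$, then $C_i$ coincides with $S$ near $0$ and (3) is clear. So let $j\ne i$ satisfy $0\in\operatorname{bd}C_j$.

We show that $N_j\not\subseteq-N_S(0)$. Otherwise $-S\subseteq T^c_{C_j}(0)$ by polarity. For a ball $B(w,\rho)\subseteq S$ we would then have $-w\in\operatorname{int}T^c_{C_j}(0)$. Theorem 4 iii) would give $sB(w,\rho)-sw\subseteq C_j$ for small $s>0$, contrary to $0\in\operatorname{bd}C_j$.

Hence $N_j$ contains a vector $q=\alpha p^++\beta p^-$ with $\max\{\alpha,\beta\}>0$. Given $p\in N_S(0)$, there is a largest $\lambda\ge0$ such that $p-\lambda q\in N_S(0)$. For this $\lambda$ we have $p-\lambda q\in\mathbb R_+p^+\cup\mathbb R_+p^-\subseteq N_i$. Thus $p\in N_i+N_j$. ∎

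## 5 Slow families

Our counterexamples will be described by their sections at height $t$ above $\operatorname{bd}S$. The sections must have no common point for $t>0$. Yet each must fill the whole space as $t\to0$, while moving with a speed that tends to zero. We write $h$ for the Hausdorff distance.

**Definition 12** *A slow family in a metric space $X$ is an $h$-continuous family $(F_t)_{t\le1}$ of nonempty closed sets such that $F_t=X$ for $t\le0$ and*
$$h(F_t,F_s)=o(|t-s|)\quad\text{as }t,s\to0.$$

The graph $\{(u,t):t\le1,\ u\in F_t\}$ of a slow family is closed. For $k\ge0$, set $t_k:=(7/8)^k$ and $\ell_k:=(3/4)^k$. A family of nonempty closed sets with $F_t=X$ for $t\le0$ is slow provided that, for some constant $M$,

$$h(F_{t_k},X)\to0\qquad\text{and}\qquad h(F_t,F_s)\le M\ell_k\frac{|t-s|}{t_k-t_{k+1}}\quad\text{for }t,s\in[t_{k+1},t_k].\tag{6}$$

Indeed, the family is then Lipschitz on $(-\infty,t_k]$ with constant $8M(6/7)^k$.

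**Lemma 13** *Let $X$ be the unit sphere of $\mathbb R^n$ with its geodesic distance $d$. Let $m=2$ if $n\ge3$, and $m=3$ if $n=2$. There are slow families $(E^i_t)$, $i=1,\dots,m$, such that $\bigcap_iE^i_t=\emptyset$ for $0<t\le1$. Their graphs can be taken to be the closures of their interiors in $X\times\mathbb R$.*

**Proof.** Choose pairwise disjoint finite sets $A_k\subseteq X$ ($k\ge0$) such that $d(u,A_k)<\ell_k$ for all $u\in X$. For each pair $(a,b)\in A_{k+m}\times A_k$ with $d(a,b)<\ell_k$, choose a path from $a$ to $b$ of length less than $\ell_k$, parametrized with constant speed on $[t_{k+1},t_k]$. If $n\ge3$, we require the path to avoid $A_{k+1}$. This is possible because $\dim X\ge2$ and $a,b\notin A_{k+1}$.

Let $P_k(t)$ be the set of positions of these paths at time $t$. Every point of $A_{k+m}$ and every point of $A_k$ occurs in some pair. Hence $P_k(t_{k+1})=A_{k+m}$ and $P_k(t_k)=A_k$.

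The $m$ families take turns moving. For $t\in[t_{k+1},t_k]$, let $j$ be the element of $\{k,\dots,k+m-1\}$ congruent to $i$ modulo $m$, and set

$$F^i_t:=\begin{cases}P_k(t)&\text{if }j=k,\\ A_j&\text{if }j>k.\end{cases}$$

These definitions agree at common endpoints of the intervals, and (6) holds with $M=1$. Moreover, $\bigcap_iF^i_t=\emptyset$. For $m=2$ this holds because $P_k(t)$ avoids $A_{k+1}$, and for $m=3$ because $A_{k+1}\cap A_{k+2}=\emptyset$.

It remains to thicken the sets. The function $\sigma(t):=\min_{u\in X}\max_id(u,F^i_t)$ is continuous and positive on $(0,1]$. Let $r$ be affine on each $[t_{k+1},t_k]$, with
$$0<r(t_k)<\min\Big\{\ell_k,\ \min_{[t_{k+1},1]}\sigma\Big\}.$$
Set $E^i_t:=\{u:d(u,F^i_t)\le r(t)\}$ for $t>0$, and $E^i_t:=X$ for $t\le0$. Since $r<\sigma$, these sets have no common point for $t>0$. Since $X$ is geodesic,
$$h(E^i_t,E^i_s)\le h(F^i_t,F^i_s)+|r(t)-r(s)|,$$
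so (6) holds with $M=2$. Finally, the open set $\{(u,t):0<t<1,\ d(u,F^i_t)<r(t)\}$ is dense in the part of the graph where $t>0$. ∎

To reach defect one in higher dimensions, we need sections that can be traversed in a prescribed direction. We say that $G\subseteq\mathbb R^2$ *flows to the right* if, for all $(\xi,\eta)\in G$ and $s\ge0$, there is $\tilde\eta$ with $(\xi+s,\tilde\eta)\in G$ and $|\tilde\eta-\eta|\le s$. Flowing *to the left* is defined with $\xi-s$ in place of $\xi+s$.

**Lemma 14** *In the strip $X:=\mathbb R\times[-1,1]$ there are slow families $(F^+_t)$ and $(F^-_t)$ such that every $F^+_t$ flows to the right, every $F^-_t$ flows to the left, and $F^+_t\cap F^-_t=\emptyset$ for $0<t\le1$.*

**Proof.** Let $K$ be the open convex cone $\{(\xi,\eta):|\eta|<\xi\}$. A *ladder of mesh $\ell$* consists of disjoint closed sets $G^-,G^+\subseteq X$ and a sequence of segments $[a_j,b_j]$ ($j\in\mathbb Z$), called rungs, with the following properties.

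a) $a_j\in G^-$, $b_j\in G^+$, $b_j-a_j\in K$ and $\|b_j-a_j\|\le\ell$.

b) Any two consecutive rungs are sides of a nondegenerate triangle whose third side, its base, lies in $G^-$ or in $G^+$.

c) These triangles form a locally finite cover of $X$. The set $X\setminus(G^-\cup G^+)$ is the disjoint union of their interiors and of the relative interiors of the rungs.

A ladder of mesh $5$ is obtained by taking $G_0^\pm:=\mathbb R\times\{\pm1\}$ and joining each point $(j,-1)$, $j\in\mathbb Z$, to $(j+3,1)$ and to $(j+4,1)$. We now refine a ladder of mesh $\ell$ to one of mesh $3\ell/4$.

First, in each triangle insert rungs joining finitely many points of the base to the opposite vertex, and renumber the rungs. The new rung vectors are convex combinations of the two old ones, so we still have a ladder of mesh $\ell$. These combinations form a compact subset of $K$. Hence, by inserting enough rungs in each triangle, we can ensure that any two consecutive rung vectors $u,v$ satisfy

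$$\|u-v\|\le\ell/4,\qquad 2u-v\in K,\qquad 2v-u\in K.\tag{7}$$

Next, attach to $G^-$ the first third of every even rung, and attach to $G^+$ the last third of every odd rung. By c), the enlarged sets are closed and disjoint.

Consider a triangle with even rung $[a,b]$ and odd rung $[a',b']$. Set
$$u:=b-a,\qquad v:=b'-a',\qquad P:=a+\tfrac13u,\qquad Q:=b'-\tfrac13v.$$
Thus $[a,P]$ now lies in $G^-$ and $[Q,b']$ lies in $G^+$. We cut the triangle into three as follows.

- If $a=a'$, the new rungs are $[P,b]$, $[P,b']$, $[P,Q]$, $[a',Q]$, in this order. The new bases are $[b,b']$, $[Q,b']$ and $[a,P]$. The rung vectors are $\frac23u$, $v-\frac13u$, $\frac13(2v-u)$ and $\frac23v$.
- If $b=b'$, the new rungs are $[P,b]$, $[P,Q]$, $[a,Q]$, $[a',Q]$, in this order. The new bases are $[Q,b']$, $[a,P]$ and $[a,a']$. The rung vectors are $\frac23u$, $\frac13(2u-v)$, $u-\frac13v$ and $\frac23v$.

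By (7), all these vectors lie in $K$ and have norm at most $3\ell/4$. For instance,
$$v-\tfrac13u=\tfrac13v+\tfrac13(2v-u)=\tfrac23v+\tfrac13(v-u).$$
The rungs $[P,b]$ and $[a',Q]$ are the remaining parts of the old rungs, and they are shared with the neighboring triangles. The new rungs therefore form a single sequence satisfying a)–c) with mesh $3\ell/4$.

Iterating, we obtain ladders of mesh $5\ell_k$ with sets $G^\pm_k$. Each triangle has a vertex in each of the two sets, so $h(G^\pm_k,X)\le10\ell_k$.

For $t\in[t_{k+1},t_k]$, contract each segment attached in passing from $G_k^\pm$ to $G_{k+1}^\pm$ towards its point of attachment, by the factor $(t_k-t)/(t_k-t_{k+1})$. Let $F^\pm_t$ be the union of $G^\pm_k$ and these contracted segments, and let $F_t^\pm:=X$ for $t\le0$. These sets are closed, they are disjoint for $t>0$, and they satisfy (6).

Finally, the segments attached to $G^+_k$ have their right endpoints in $G^+_k$ and slopes in $(-1,1)$. By induction, every $F^+_t$ flows to the right. The segments attached to $G^-_k$ have their left endpoints in $G^-_k$, so likewise every $F^-_t$ flows to the left. ∎

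## 6 Intersections without multipliers

Wrapping the families of Lemma 13 around $S$ removes the multipliers at all boundary points simultaneously.

**Theorem 15** *Let $S\subseteq\mathbb R^n$ be compact, convex and solid. Let $m=2$ if $n\ge3$, and $m=3$ if $n=2$. There are compact sets $C_1,\dots,C_m$, each the closure of its interior, whose intersection is $S$ and which satisfy*

$$N_S(x)\cap\sum_{i\in I}N^c_{C_i}(x)=\{0\}\tag{8}$$

*at every $x\in\operatorname{bd}S$. At these points each cone $T^c_{C_i}(x)$ contains a line.*

**Proof.** Assume that $0\in\operatorname{int}S$. For a unit vector $u$, let $\varphi(u)$ be the point of $\operatorname{bd}S$ on the ray $\mathbb R_+u$. The map $\varphi$ is Lipschitz, and $(u,t)\mapsto(1+t)\varphi(u)$ is a homeomorphism of $X\times(-1,\infty)$ onto $\mathbb R^n\setminus\{0\}$, where $X$ is the unit sphere. Using Lemma 13, set

$$C_i:=\{(1+t)\varphi(u):-1\le t\le1,\ u\in E^i_t\}.$$

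Each $C_i$ is compact and is the closure of its interior, and $\bigcap_iC_i=S$.

Fix $x\in\operatorname{bd}S$. Let $y=(1+t)\varphi(u)$ tend to $x$ in $C_i$, so that $t\to0$ and $\varphi(u)\to x$. Let $s\to0$, with either sign. Since the family is slow, there is $\tilde u\in E^i_{t+s}$ with $d(u,\tilde u)=o(|s|)$. The point $\tilde y:=(1+t+s)\varphi(\tilde u)$ belongs to $C_i$, and
$$\tilde y-(y+sx)=(1+t+s)\big(\varphi(\tilde u)-\varphi(u)\big)+s\big(\varphi(u)-x\big)=o(|s|).$$
Hence $\pm x\in T^c_{C_i}(x)$, and so $N^c_{C_i}(x)\subseteq x^\perp$ for all $i$. On the other hand, every nonzero $p\in N_S(x)$ satisfies $\langle p,x\rangle>0$, because $0\in\operatorname{int}S$. This proves (8). ∎

In the plane, these sets have defect at most one on $\operatorname{bd}S$. In higher dimensions, Lemma 14 gives defect one at a prescribed point.

**Theorem 16** *Let $n\ge3$, let $S\subseteq\mathbb R^n$ be closed, convex and solid, and let $\bar x\in\operatorname{bd}S$. There are two closed sets with intersection $S$, both of defect one at $\bar x$, that satisfy (8) at $x=\bar x$.*

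**Proof.** Take coordinates as in (2), with $\bar x=0$, and set $\tau(x):=x_n-g(x')$. Choose a closed ball $V$ centered at $0$ on which $|x_2|\le1$ and $\tau\le1$, and in which $S$ coincides with $\{\tau\le0\}$. The map $\Psi(\xi,\eta):=(\xi,\eta^3)$ is a Lipschitz homeomorphism of the strip of Lemma 14 onto itself. Define

$$C^\pm:=S\cup\big\{x\in V:(x_1,x_2)\in\Psi\big(F^\pm_{\tau(x)}\big)\big\}.$$

These sets are closed, and $C^+\cap C^-=S$. We claim that

$$T^c_{C^\pm}(0)\supseteq\{v\in\mathbb R^n:\pm v_1\ge0,\ v_2=0\}.\tag{9}$$

Let $v$ belong to the right-hand side, let $x\to0$ in $C^\pm$ and $s\to0^+$, and put $y:=x+sv$. Write $x_2=\eta^3$. Then $(x_1,\eta)\in F^\pm_{\tau(x)}$ and $\eta\to0$. The flow property provides a point $(y_1,\tilde\eta)\in F^\pm_{\tau(x)}$ with $|\tilde\eta-\eta|\le s|v_1|$. Since $\eta$ and $\tilde\eta$ tend to $0$,
$$\tilde\eta^3-y_2=\tilde\eta^3-\eta^3=o(s).$$

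The numbers $\tau(x)$ and $\tau(y)$ tend to $0$ and differ by $O(s)$. As the family is slow, $F^\pm_{\tau(y)}$ has a point at distance $o(s)$ from $(y_1,\tilde\eta)$. Applying $\Psi$, we obtain a point $(z_1,z_2)\in\Psi(F^\pm_{\tau(y)})$ at distance $o(s)$ from $(y_1,y_2)$.

Set $z_j:=y_j$ for $2<j<n$, and determine $z_n$ by $\tau(z)=\tau(y)$. This is where $n\ge3$ is used. Since $g$ is Lipschitz, $\|z-y\|=o(s)$. Eventually $z\in V$, and then $z\in C^\pm$. This proves (9).

By (9), both defects are at most one, and both Clarke normal cones are contained in $e_n^\perp$. Every nonzero $p\in N_S(0)$ has $p_n>0$, so (8) follows. Finally, Theorem 7 shows that neither defect can be zero. ∎

## 7 Main result

The positive results and the counterexamples together decide every case.

**Theorem 17** *Let $n\ge2$, let $S\subseteq\mathbb R^n$ be closed, convex and solid, and let $\bar x\in\operatorname{bd}S$. Let $k_1,\dots,k_m$ be nonnegative integers, exactly $r$ of which are positive. Call a family $(C_i)_{i\in I}$ of closed sets admissible if its intersection is $S$ and each $C_i$ has defect at most $k_i$ at $\bar x$.*

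*i) Suppose that $r\le1$, or that $n=r=2$. For every admissible family and every $f$ tangentially convex at $\bar x$, a necessary condition for $\bar x$ to solve $(\mathcal P)$ is*
$$0\in\partial_Tf(\bar x)+\sum_{i\in I}N^M_{C_i}(\bar x).$$

*ii) In all other cases there is an admissible family such that*
$$0\notin\nabla f(\bar x)+\sum_{i\in I}N^c_{C_i}(\bar x)$$
*whenever $\bar x$ solves $(\mathcal P)$ and $f$ is differentiable at $\bar x$ with $\nabla f(\bar x)\ne0$.*

**Proof.** If $r\le1$, at most one of the subspaces $L_{C_i}(\bar x)$ is nonzero, and Theorem 7 gives (3). If $n=r=2$, Theorem 11 gives (3). Statement i) then follows from Lemma 2.

In ii) we have $-\nabla f(\bar x)\in N_S(\bar x)\setminus\{0\}$, so it suffices to find an admissible family satisfying (8) at $\bar x$. If $n\ge3$ and $r\ge2$, assign the sets of Theorem 16 to two indices with $k_i>0$, and take $C_i:=\mathbb R^n$ for the others.

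If $n=2$ and $r\ge3$, apply Theorem 15 to $S\cap B(\bar x,1)$, and replace each of the three resulting sets by its union with $S$. The sets are unchanged near $\bar x$, and their intersection becomes $S$. Their defects at $\bar x$ are at most one, because their Clarke tangent cones contain a line. Assign them to three indices with $k_i>0$, and take $C_i:=\mathbb R^2$ for the others. ∎

The bound $k_i=n$ places no restriction on $C_i$. Thus the number of sets that may be arbitrary, the others being epi-Lipschitzian at $\bar x$, is exactly one for $n\ge3$ and exactly two for $n=2$.

The next example shows that, for limiting normal cones, the restriction to one irregular set in $\mathbb R^3$ persists for finite unions of convex semialgebraic sets.

**Example 18** Let $S:=\{x\in\mathbb R^3:x_1,x_2,x_3\le0\}$ and
$$W_1:=\{x:x_1\le-(x_3^+)^2,\ x_2\ge(x_3^+)^2\}.$$
Let $W_2$ be obtained from $W_1$ by exchanging $x_1$ and $x_2$, and set
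$$C_1:=\{x:x_1\le0,\ x_2\le0\}\cup\{x:x_1=x_2\ge0\},\qquad C_2:=S\cup W_1\cup W_2.$$
A point of $C_1\cap W_1$ has $x_2=0$, and hence $x_3\le0$. By symmetry, $C_1\cap C_2=S$.

A proximal normal to a union of convex sets is normal to each of them that contains the base point. In particular, the proximal normals to $C_1$ vanish on the axis $x_1=x_2=0$. It follows that
$$N^M_{C_1}(0)=\mathbb R_+e_1\cup\mathbb R_+e_2\cup\mathbb R(e_1-e_2).$$
A proximal normal $q$ to $C_2$ at $y\in W_1\cup W_2$ satisfies $|q_3|\le2|y_3|(|q_1|+|q_2|)$. At the other points of $C_2$ we have $y_1,y_2<0$, and so $q\in\mathbb R_+e_3$. Hence
$$N^M_{C_2}(0)\subseteq e_3^\perp\cup\mathbb R_+e_3.$$

Let $p$ have three positive coordinates. If $p$ belonged to $N^M_{C_1}(0)+N^M_{C_2}(0)$, the second summand would be $p_3e_3$, and the first would be $(p_1,p_2,0)\notin N^M_{C_1}(0)$. So the origin minimizes $-\langle p,\cdot\rangle$ over $S$, but the condition in Theorem 17 i) fails, for an open set of linear objectives.

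For Clarke normal cones no semialgebraic counterexample exists, which explains the infinite constructions of Section 5.

**Proposition 19** *Let the sets $C_i\subseteq\mathbb R^n$ ($i\in I$) be closed and semialgebraic, and let their intersection $S$ be convex and solid. Then $N_S(\bar x)\subseteq\sum_{i\in I}N^c_{C_i}(\bar x)$ for every $\bar x\in\operatorname{bd}S$.*

**Proof.** For a nonempty semialgebraic set $Z$ one has $\dim(\operatorname{cl}Z\setminus Z)<\dim Z$ [3, Proposition 2.8.13]. Each set $Z_i:=(\operatorname{bd}C_i)\setminus S$ has dimension at most $n-1$, so $S\cap\operatorname{cl}Z_i$ has dimension at most $n-2$. Hence $Y:=(\operatorname{bd}S)\setminus\bigcup_i\operatorname{cl}Z_i$ is dense in $\operatorname{bd}S$.

By Lemma 5, near each point of $Y$ some $C_i$ coincides with $S$. Every limit of normals to $S$ at points of $Y$ tending to $\bar x$ therefore lies in some $N^M_{C_i}(\bar x)$.

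These limits generate $N_S(\bar x)$ as a convex cone. Indeed, the subdifferential of the convex function $-g$ in (2) is the convex hull of the limits of its gradients [14, Theorem 25.6]. By upper semicontinuity of the subdifferential, each gradient is in turn a limit of subgradients taken at points of any dense set. Since $\sum_iN^c_{C_i}(\bar x)$ is a convex cone, the inclusion follows. ∎
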